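# Lower Bounds for the Verification of Tree-Restructuring Programs Using Knitted-Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knitted-tree encoding of Faella and Parlato proves a program memory safe only if all its executions can be logged with a fixed number of frames per node. We show that some linear-time tasks have no such implementation. Consider a program with $v$ pointer variables that turns a binary tree into a treap. On *every* input shape with $N$ nodes, some choice of priorities forces $\Omega((\log\log N)/v)$ frames, over any data theory and with any number of spare nodes. For fixed $v\ge5$ and an unrestricted data theory, the optimum on shape $T$ is $\Theta(\log\log N+\beta(T))$, where $\beta(T)$ is an explicit measure of imbalance. Under the same conventions, rebalancing into a complete tree takes $\Theta(\log\log N)$ frames on AVL trees and $\Theta(\log N)$ on arbitrary trees, in the worst case. Our main tool is a tight trade-off for tree embeddings: for a large constant $c$, the smallest binary tree that hosts all $N$-node binary trees with load and congestion $c$ has $N^{1+2^{-\Theta(c)}}$ nodes.

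## 1 Introduction

Faella and Parlato [7] reduce the memory safety of tree-manipulating programs to the satisfiability of constrained Horn clauses (CHCs). They record an execution on a *backbone*, which is the input tree with $m$ spare children added to each node. Each backbone node holds at most $n$ records, called *frames*. A safety proof requires a single pair $(m,n)$ that accommodates every execution, so the method is aimed at linear-time procedures.

Some programs need unboundedly many frames, as noted in [7]. This leaves room for several remedies. One could rewrite the program, use a richer data theory, restrict the input to well-shaped trees, summarize the steps taken inside a node, or enlarge the backbone. This paper studies the limits of these remedies on two standard linear-time tasks: building a treap and rebalancing a search tree.

Our first result is a **lower bound for every input shape**. Let a program with $v$ pointer variables build treaps, over any data theory. For each shape with $N$ nodes, some priorities force $\Omega((\log\log N)/v)$ frames, whatever the value of $m$. Hence the method cannot verify any implementation, even under a precondition that admits only perfect trees or any other infinite family of shapes. Merging frames within a node does not help. Any other backbone that depends only on the input shape must have $N^{1+\Omega(1)}$ nodes if $v$ and $n$ are to remain constant.

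We then find the **optimal number of frames on each shape**, up to a constant factor. We define an *imbalance* $\beta(T)$, which is $O(\log H)$ for trees of height $H\ge 2$, and raise the lower bound to $\Omega((\log\log N+\beta(T))/v)$. One program with five pointer variables uses $O(\log\log N+\beta(T))$ frames on all shapes. Rebalancing has matching worst-case bounds too, of order $\log\log N$ on AVL trees and $\log N$ on arbitrary trees. The programs behind these upper bounds use arbitrary computable functions on integers. They show that the lower bounds cannot be raised without restricting the data theory, and they are not meant for a CHC solver.

The proofs rest on **layouts** of the output tree in the input tree. A set of output nodes that is attached to the rest by few edges can have only few sizes. We choose the output at random so that, at most scales, these sizes disagree with those offered by the input. Each disagreement forces the layout to crowd some part of the input slightly, and the crowding accumulates until a single node is overloaded.

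*Organization of the paper.* §2 defines layouts and recalls the facts about knitted-trees that we use. §3 relates frames to layouts, and §4 proves two properties of cuts in trees. §5 contains the main lower bound, and §6 matches it on every input tree. §7 derives the consequences for verification. §8 discusses related work, and §9 concludes.

## 2 Preliminaries

This section fixes the notation for trees and summarizes the encoding of [7]. We write $\log$ for the logarithm in base 2. All constants in asymptotic notation are absolute, and we do not try to optimize them.

### 2.1 Trees and Layouts

**Trees.** Unless stated otherwise, trees are finite, nonempty, rooted and binary. We identify a tree $T$ with its set of nodes and write $T_u$ for the subtree rooted at $u$. The *height* of a tree is its number of levels. A tree is *perfect* if all its levels are full. It is *AVL* if, at each node, the heights of the two possibly empty subtrees differ by at most one. The *shape* of a data tree is its underlying tree. For a set $X$ of nodes, $\partial X$ is the number of edges with exactly one endpoint in $X$.

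*Definition 2.1.* A **layout** of a tree $G$ in a tree $T$ is a map $\varphi:G\to T$. Its *load* is $\max_u|\varphi^{-1}(u)|$, its *congestion* is $\max_u\partial\varphi^{-1}(T_u)$, and its **width** is the larger of the two. We write $\mathit{width}(G,T)$ for the least width of a layout, and set
$$U(T)=\max\{\mathit{width}(G,T): |G|\le|T|\}.$$

Adding nodes to $G$ cannot decrease $\mathit{width}(G,T)$, so the maximum is attained with $|G|=|T|$.

The *route* of an edge $xy$ of $G$ is the path in $T$ from $\varphi(x)$ to $\varphi(y)$. In a layout of width $c$, each edge of $T$ lies on at most $c$ routes. Therefore
$$\partial\varphi^{-1}(Y)\le c\cdot\partial Y\qquad\text{for all }Y\subseteq T. \tag{1}$$
The **mass** $\mu(Y)$ of $Y\subseteq T$ is the number of *leaves* of $G$ that are mapped into $Y$.

### 2.2 Programs and Knitted-Trees

We use the programming language of [7] with two pointer fields. Throughout, $v$ is the number of pointer variables. The variable $\widehat p$ initially points to the input tree. The *output* of a terminating execution is the part of the final heap reachable from $\widehat p$.

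The backbone of an $(m,n)$-knitted-tree consists of the input shape and inactive leaves, including $m$ *spare* children of each input node for allocation. The frames that record the execution form a sequence called the *lace*. We use the following properties of the construction in [7, §4.3].

- **(K1)** The lace starts at the root. Consecutive frames lie on the same node or on adjacent nodes.
- **(K2)** A pointer variable receives a non-nil value only at a frame on the node that becomes its value.
- **(K3)** A pointer field receives a non-nil value only at a frame on the node that owns the field. The value is the current value of a pointer variable.
- **(K4)** A statement moves the lace along a shortest path to the node of the variable it looks up, and $p:=q{\to}f$ continues along a shortest path to the value of the field. Each node on the way gets $O(1)$ frames. Statements on data variables and nil tests push one frame on the current node. Executed at an input node, **new** moves to an inactive spare child, if there is one.

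For (K4), observe that rewinding [7, App. C.7] leaves a node through the frame by which the lace first arrived there after the assignment being sought. That arrival came from the direction of the assigned node, so each step gets closer to it. As in [7, §5.2], a written field is resolved starting from the frame that logged the write. Our lower bounds use only (K1)–(K3).

The knitted-trees of a terminating execution have exit status **C** (clean), unless a node needs more than $n$ frames (status **O**) or an allocation finds no spare node (status **M**). The procedure of [7, §8] answers "safe" only when it finds $m,n$ for which no execution gives **O**, **M** or an error.

*Definition 2.2.* For an execution $\pi$, $\mathit{frames}(\pi)$ is the least $n$ such that, for some $m$, the $(m,n)$-knitted-trees of $\pi$ have status **C**. It is $\infty$ if there is no such $n$. For a program $P$, $\mathit{frames}(P,T)$ is the supremum of $\mathit{frames}(\pi)$ over the complete executions of $P$ on inputs of shape $T$.

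## 3 Relating Frames and Layouts

This section shows that, with a fixed number of pointer variables and a free choice of data theory, frames and width agree up to a constant factor.

### 3.1 From Knitted-Trees to Layouts

**Lemma 3.1 (Crossing).** *Consider a knitted-tree with status* **C** *and at most $n$ frames per node, whose output is a tree $G$. Let $u$ be a backbone node, and let $W$ be the union of the backbone subtrees rooted at some children of $u$. Then at most $2vn+2$ edges of $G$ have exactly one endpoint in $W$.*

*Proof.* An edge of $G$ whose field was never written is an input edge. At most two input edges have exactly one endpoint in $W$.

Any other such edge, from $x$ to $y$, was last written at a frame on $x$, using a variable $q$ (K3). That variable received the value $y$ at an earlier frame on $y$ (K2) and kept it until the write. Between these two frames the lace takes a step that enters or leaves $W$. Charge the edge to the pair formed by this step and $q$.

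The pair determines $y$, and $y$ determines the edge because $G$ is a tree. By (K1), each step that enters or leaves $W$ starts or ends at a frame of $u$. There are thus at most $2n$ such steps and $2vn$ pairs. □

**Corollary 3.2.** *If an execution $\pi$ has input shape $T$ and output shape $G$, then $\mathit{width}(G,T)\le4v\cdot\mathit{frames}(\pi)$.*

*Proof.* Let $n=\mathit{frames}(\pi)$ be finite. Map each input node of $G$ to itself and each spare node of $G$ to its backbone parent. The lace enters at most $n$ spare children of any node, so the load is at most $n+1$. Lemma 3.1 bounds the congestion by $2vn+2$. □

### 3.2 From Layouts to Programs

**Lemma 3.3.** *Let $F$ be a computable function from data trees to data trees, where data are tuples of integers. Some program with five pointer variables, over the integers with finitely many computable functions, computes $F$ and satisfies $\mathit{frames}(\pi)=O(\mathit{width}(G,T))$ whenever $\pi$ has input shape $T$ and output shape $G$.*

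*Proof.* The program moves a *cursor* $h=\widehat p$ through the input by pointer reversal [13]. The variable $g$ holds the parent of $h$, and an integer holds the directions taken from the root. The moves along a field $f$ are:

```
down(f):  z := h→f;  h→f := g;  g := h;  h := z
up(f):    z := g→f;  g→f := h;  h := g;  g := z;  z := h
```

By (K4), a move pushes $O(1)$ frames, all within distance two of the cursor, and leaves the lace at the cursor.

The program first traverses the input and stores a code of it in an integer, using $O(1)$ frames per node. One data assignment then computes the output, a layout $\varphi$ of least width $c$, and a list of the commands described next. A loop interprets this list, adding $O(1)$ frames on the current node for each command. We take $m=c$.

The commands build $G$ in depth-first order, again by pointer reversal. The variable $x$ holds the current output node and $y$ holds its parent. First, the cursor walks to the image of the root of $G$, where $x$ is allocated and its data written, and $z:=h$ returns the lace to the cursor. To descend from a node $w$ of $G$ to its $f$-child $w'$, and later to return, the commands are:

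```
descend:  walk the cursor from φ(w) to φ(w');
          new z;  z→data := (data of w');
          x→f := y;  y := x;  x := z;  z := h
return:   z := y→f;  y→f := x;  x := y;  y := z;  z := h;
          walk the cursor from φ(w') to φ(w)
```

The last command is $h:=x$. Every allocation succeeds because the load is at most $m$.

Each spare node receives $O(1)$ frames. On $T$, the commands for the edge $ww'$ push $O(1)$ frames per node, and only within distance two of the route of $ww'$ or of the edge above $w$. Each route plays this role for at most three edges. A node of $T$ lies on at most $4c$ routes: at most $3c$ use one of its edges, and at most $c$ consist of that node alone. Hence every node receives $O(c)$ frames. □

## 4 Properties of Cuts in Trees

This section shows that every tree can be split evenly into sets with small boundary, and that in certain trees such sets have few possible sizes.

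### 4.1 Hierarchies

A **hierarchy** on a tree is obtained by splitting the set of all nodes in two, and repeating on each part until only singletons remain. The sets that arise are its *clusters*. The next lemma is a variant of the decomposition trees of [4, 5].

**Lemma 4.1.** *Every tree has a hierarchy in which each part has between $1/4$ and $3/4$ of the nodes of the cluster it comes from, and each cluster $Y$ satisfies $\partial Y\le384$.*

*Proof.* We show how to split a set $Y$ with $|Y|\ge2$ and $\partial Y\le384$. If $|Y|<16$, any split that is as even as possible works. Otherwise, give each node of $Y$ two weights: $1/|Y|$, and its number of edges leaving $Y$ divided by 384. Nodes outside $Y$ have weight zero. Each weight has total at most 1 and is at most $1/16$ on each node.

For each weight separately, we delete edges of the tree as follows. While a component has weight above $1/16$, take a lowest node whose subtree in that component has weight above $1/16$, and delete its at most three edges. This breaks that subtree into components of weight at most $1/16$, so there are at most 16 rounds. Deleting both sets of edges, at most 96 in total, leaves components in which both weights are at most $1/16$.

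Color these components red or blue, independently and uniformly. For each weight, the red total has variance at most $1/64$. By Chebyshev's inequality, it differs from its mean by more than $1/4$ with probability at most $1/4$. Fix a coloring in which neither red total does so. Each color class of $Y$ then has between $1/4$ and $3/4$ of the nodes. Its boundary consists of at most 288 edges that leave $Y$ and at most 96 deleted edges. □

### 4.2 Sizes of Sets with Small Boundary

Let $a,d$ be positive integers with $a\ge200d$, and let $A=2^a$. A real number $t>0$ is a **scale** of a tree $G$ if the number of leaves of each subtree $G_w$ is at most $t$, or is $2^it$ for an integer $i\geq 0$, or is a multiple of $At$. For example, every $t=2^i$ with $i\in\mathbb Z$ is a scale of a perfect tree.

**Lemma 4.2.** *There is a set $Z\subseteq\{0,\dots,A-1\}$, depending only on $a$ and $d$, with $|Z|\le A^{1/16}$ and the following property. If $t$ is a scale of $G$, and $X\subseteq G$ has $\partial X<d$ and contains $k<At$ leaves of $G$, then $\lfloor k/t\rfloor\in Z$.*

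*Proof.* Let $Z$ consist of the residues modulo $A$ of sums of at most $d$ terms $\pm2^i$ with $0\le i<a$. Since $(e(1+2a/d))^d$ increases with $d$,
$$|Z|\le\binom{2a+d}{d}\le\big(e(1+2a/d)\big)^d\le(401e)^{a/200}\le A^{1/16}.$$

The indicator function of $X$ is a signed sum of at most $d$ indicators of subtrees (see also [1, Lemma 7]). Indeed, take $G$ itself if its root is in $X$. For each boundary edge with lower endpoint $w$, add $G_w$ if $w\in X$ and subtract it otherwise.

Thus $k/t$ is a sum of at most $d$ terms. Each is a multiple of $A$, or is $\pm2^i$ with $0\le i<a$, or has absolute value at most 1. If $d'$ terms are of the last kind, the floor of their sum is a sum of at most $d'$ terms $\pm1$. Hence $\lfloor k/t\rfloor$ is congruent modulo $A$ to an element of $Z$, and it lies in $[0,A)$. □

## 5 A Lower Bound for Every Input Tree

This section proves that no tree of nearly linear size admits narrow layouts of all outputs.

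**Theorem 5.1.** *Let $c,N$ be positive integers and let $A=2^{77000c}$. If $T$ has $M$ nodes and every AVL tree with at most $N$ nodes has a layout of width at most $c$ in $T$, then*
$$4cM\ge N^{1+1/A}.$$

*Proof.* There is an AVL tree with exactly $N$ nodes, so $cM\ge N$. This settles the case $\log N\le2A$. Assume that $\log N>2A$ and, for a contradiction, that
$$4cM<N^{1+1/A}. \tag{2}$$
Take $Z$ from Lemma 4.2 with $d=385c$ and $a=200d=\log A$. Put
$$R=30a,\qquad\delta=A^{-1/4},\qquad s=(\log N)/R.$$
Our assumptions give $\sqrt N\le M\le N^2$ and $s\ge100$.

Fix a hierarchy on $T$ as in Lemma 4.1. Each node $x$ lies in a chain of clusters $T=C_0\supset C_1\supset\dots\supset C_D=\{x\}$. Consecutive sizes have ratio between $4/3$ and $4$, so $\frac14\log N\le D\le5\log N$. Starting from $C_0$, cut the chain into *blocks* of $R$ steps and ignore any remainder. Each node has between $s/4-1$ and $5s$ blocks.

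*Choosing the scales.* Let $b_0,b_1,\dots$ be independent and uniform in $\{A,\dots,2A-1\}$. A block **matches** an index $j$ if it contains clusters $C,C'$ such that, for some nonzero $z,z'\in Z$,
$$\left|\ln\frac{|C|}{|C'|}-\ln\frac{Ab_jz}{z'}\right|\le2\delta. \tag{3}$$
For fixed $C,C',z,z'$, any two values of $b_j$ that satisfy (3) differ by at most $2A(1-e^{-4\delta})\le8\delta A$. There are therefore at most $9\delta A$ such values. A given block matches a given $j$ with probability at most
$$9\delta(R+1)^2|Z|^2\le9(R+1)^2A^{-1/8}\le A^{-1/10}.$$

Let $q=\lceil s/8\rceil$. Call a node **lucky** if $q$ of its blocks, taken in chain order, match indices $j_1>\dots>j_q$ with $j_1\le15s-1$. There are at most $2^{5s}$ choices of blocks and $2^{15s}$ choices of indices, and distinct indices give independent events. A given node is thus lucky with probability at most $2^{20s}A^{-q/10}\le2^{-s}$.

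Fix a sequence $(b_j)$ for which at most $2^{-s}M$ nodes are lucky. This choice depends on $T$ but not on any layout.

*The output tree.* Let $E_b$ be the tree with $b$ leaves in which each internal node divides its leaves as evenly as possible between two children. It is an AVL tree, and $E_A$ is perfect. Write $E_b[S]$ for the result of replacing each leaf of $E_b$ by a copy of $S$. If $S$ is AVL, so is $E_b[S]$.

Let $G_0$ be a single node and let $G_{j+1}=E_{b_j}[E_A[G_j]]$. The number $t_j$ of leaves of $G_j$ satisfies $t_0=1$ and $t_{j+1}=Ab_jt_j$. Let $J$ be the largest index with $t_J\le N/2$. Since $t_J\ge A^{2J}$, we have $J\le15s$. Define
$$G=E_{\lfloor N/(2t_J)\rfloor}[G_J].$$
This AVL tree has $\ell\in[N/4,N/2]$ leaves and fewer than $N$ nodes. For each $j<J$, the number $t_j$ is a scale of $G$. Let $\varphi$ be a layout of $G$ in $T$ of width at most $c$.

*A chain on which the density rarely changes.* Choose $x\in T$ with probability $\mu(\{x\})/\ell$, which is at most $4c/N$. By (2),
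$$\Pr[x\text{ is lucky}]\le\frac{4cM}{N}\,2^{-s}<N^{1/A-1/R}\le N^{-1/A}<\frac14.$$
The *density* of a cluster is $\rho(C)=\mu(C)/|C|$. Along the chain of $x$, put $y_i=\ln(\rho(C_{i-1})/\rho(C_i))$. Given that $C_{i-1}$ is a non-singleton cluster $C$, the expectation of $e^{y_i}$ is
$$\sum_{C'}\frac{\mu(C')}{\mu(C)}\cdot\frac{\rho(C)}{\rho(C')}=\sum_{C'}\frac{|C'|}{|C|}\le1,$$
where $C'$ ranges over the parts of $C$ of positive mass. Moreover, by (2),
$$-\sum_iy_i=\ln\frac{\rho(\{x\})}{\rho(T)}\le\ln\frac{cM}{\ell}\le\frac{\ln N}{A}\le\frac{Rs}{A}.$$
Together these give
$$\mathbb E\sum_i\big(e^{y_i}-1-y_i\big)\le Rs/A.$$

Call step $i$ *rough* if $|y_i|>\delta/R$. Every summand is nonnegative, and a rough step contributes at least $\delta^2/(3R^2)$. The expected number of rough steps is therefore at most $3R^3A^{-1/2}s\le s/100$. By Markov's inequality, with probability at least $1/2$ there are at most $s/50$ of them.

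We can now fix a node $x$ of positive mass that is not lucky and has at most $s/50$ rough steps. At least $s/4-1-s/50\ge q$ of its blocks contain no rough step. Call these blocks *smooth*.

*Every smooth block matches an index.* At each step of a smooth block, the mass falls by the factor $e^{y_i}|C_{i-1}|/|C_i|$, which lies in $[2^{1/3},5]$. If $\mu^+$ and $\mu^-\ge1$ are the first and last masses in the block, then $\mu^+\ge A^{10}\mu^-$. Let $j$ be the least index with $t_j\ge\mu^-$. Then
$$\mu^-\le t_j<t_{j+2}\le(2A^2)^3\mu^-\le\mu^+\le N/2. \tag{4}$$
In particular $j+2\le J$, so both $t_j$ and $t_{j+1}$ are scales of $G$.

Since no step divides the mass by more than 5, the block contains clusters $C,C'$ such that $\mu(C)/t_{j+1}$ and $\mu(C')/t_j$ both lie in $[\sqrt A,5\sqrt A]$. Let $z$ and $z'$ be the floors of these two numbers. By (1), the preimages of $C$ and $C'$ have boundary at most $384c<d$. Lemma 4.2 gives $z,z'\in Z$.

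Taking floors lowers each logarithm by at most $1/\sqrt A\le\delta$. Hence $\ln(\mu(C)/\mu(C'))$ is within $\delta$ of $\ln(Ab_jz/z')$. It is also within $\delta$ of $\ln(|C|/|C'|)$, because the block has $R$ steps and none is rough. So (3) holds, and the block matches $j$.

By (4), later smooth blocks match strictly smaller indices, and all these indices are at most $J-2$. Thus $x$ is lucky, a contradiction. □

**Corollary 5.2.** *Every tree $T$ with $N\ge16$ nodes satisfies $U(T)=\Omega(\log\log N)$.*

*Proof.* With $M=N$ and $c=U(T)$, Theorem 5.1 gives $2^{77000c}\log(4c)\ge\log N$. □

The theorem extends from trees to graphs of small treewidth.

**Corollary 5.3.** *A graph of treewidth $w\ge1$ that contains every AVL tree with at most $N$ nodes as a subgraph has $\Omega\big(N^{1+2^{-O(w)}}/w\big)$ vertices.*

*Proof.* If the graph has $V$ vertices, it has a rooted binary tree decomposition $T$ of width $w$ with at most $2V$ nodes. Map each vertex of a binary subtree of the graph to the highest bag that contains it. The load is at most $w+1$. If an edge has exactly one endpoint mapped into $T_u$, its other endpoint lies in the bag of $u$. So the congestion is at most $3(w+1)$, and Theorem 5.1 applies. □

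## 6 Optimal Layouts

This section determines $U(T)$ up to a constant factor for every tree $T$.

*Definition 6.1.* The *parts* of a node $u$ are $\{u\}$ and the subtrees of its children. A set $X\subseteq T$ is **$\varepsilon$-balanced** if, for every node $u$ and every part $Q$ of $u$, either $X\cap Q=\emptyset$ or $|X\cap Q|\ge\varepsilon|X\cap T_u|$. The **imbalance** $\beta(T)$ is the least positive integer $b$ such that $T$ has a $2^{-b}$-balanced set of at least $|T|/b$ nodes.

For example, the leaves of a perfect tree form a $\frac12$-balanced set, so its imbalance is at most 2. On a path with $N$ nodes, a $2^{-b}$-balanced set has at most $2^b$ nodes, so the imbalance is $\Theta(\log N)$.

Any set $X$ can be made $\varepsilon$-balanced by **pruning**: while some part $Q$ violates the condition, remove $X\cap Q$ from $X$. Each part of $u$ is pruned at most once, at a loss of less than $\varepsilon|T_u|$ nodes. If $T$ has height $H$, then $\sum_u|T_u|\le H|T|$. Pruning $X=T$ with $\varepsilon\le1/(6H)$ thus leaves at least half of the nodes, and
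$$\beta(T)\le\lceil\log(6H)\rceil. \tag{5}$$

### 6.1 From Balanced Sets to Layouts

**Lemma 6.2.** *Let $X\subseteq T$ be nonempty and $\varepsilon$-balanced, and let $0<\eta\le1$. Every tree $G$ has a layout in $T$ with congestion $O(\log(4/\eta))$ and load at most*
$$\left\lceil\frac{|G|}{|X|}\cdot|X|^{\eta/\varepsilon^2}\right\rceil.$$

*Proof.* Take a hierarchy on $G$ as in Lemma 4.1, and order the nodes of $G$ so that each cluster is an interval. The endpoints of intervals are the gaps $0,\dots,|G|$ of this order. A *$\lambda$-point* is $0$, $|G|$, or the gap at which a cluster of more than $\lambda$ nodes is split. For $\lambda\ge1$, consecutive $\lambda$-points are at most $\lambda$ apart. For $\lambda<1$, every gap is a $\lambda$-point. Decreasing $\lambda$ only adds points. Call an interval $I$ *aligned* if both its endpoints are $\eta|I|$-points.

*An aligned interval $I$ has boundary $O(\log(4/\eta))$.* We may assume that $\emptyset\ne I\ne G$. Partition $I$ into maximal clusters. The parent of such a cluster has an endpoint of $I$ in its interior. It therefore contains the cluster that is split at this endpoint, and has more than $\eta|I|$ nodes. It also has at most $4|I|$ nodes. The clusters with a given gap in their interior form a chain whose sizes fall geometrically. So there are $O(\log(4/\eta))$ such parents, each with at most one child inside $I$. Every cluster has boundary at most 384, and the claim follows.

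*The layout.* We assign an aligned interval $I_u=\varphi^{-1}(T_u)$ to each node $u$, starting with all of $G$ at the root. Let $k_u=|X\cap T_u|$. We divide $I_u$ among the parts of $u$ that meet $X$, and map the share of the part $\{u\}$ to $u$. Parts that miss $X$ receive nothing.

- If only one part meets $X$, it receives all of $I_u$.
- If several parts meet $X$ and $\eta|I_u|\ge1$, divide $I_u$ in proportion to the numbers $|X\cap Q|$. Then move each dividing point left to the nearest $\eta|I_u|$-point.
- If several parts meet $X$ and $\eta|I_u|<1$, give each part $Q$ an interval of at most $\lceil|I_u|/k_u\rceil\cdot|X\cap Q|$ nodes.

All resulting intervals are aligned, which bounds the congestion.

To bound the load, follow the ratio between the share of a part $Q$ and $|X\cap Q|$, from the root down to a part $\{u\}$. It starts at $|G|/|X|$. The second case enlarges a share by at most $\eta|I_u|$, so it multiplies the ratio by at most $1+\eta/\varepsilon$. Each such step also multiplies the number of nodes of $X$ by at most $1-\varepsilon$, so it occurs at most $(\ln|X|)/\varepsilon$ times. The total factor is at most $|X|^{\eta/\varepsilon^2}$. Once $\eta|I_u|<1$, this inequality persists, and the ceiling of the ratio no longer increases. □

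In particular, the exponent in Theorem 5.1 has the right form.

**Corollary 6.3.** *There is a constant $\kappa$ such that, for all $c\ge\kappa$ and all $N$, some perfect tree with at most $4N^{1+2^{-c/\kappa}}$ nodes admits layouts of load 1 and congestion at most $c$ of all trees with at most $N$ nodes.*

*Proof.* Let $\eta=2^{-c/\kappa}/8$. Take the smallest perfect tree whose set $X$ of leaves has $|X|\ge N^{1+8\eta}$, and apply Lemma 6.2 with $\varepsilon=1/2$. The load is 1 because $(1+8\eta)(1-4\eta)\ge1$. The congestion is $O(c/\kappa)$, which is at most $c$ for a large enough $\kappa$. □

### 6.2 From Layouts to Balanced Sets

**Lemma 6.4.** *Let $T$ have $N\ge16$ nodes. If the perfect tree with $\ell\in(N/4,N/2]$ leaves has a layout of width $c$ in $T$, then*
$$\beta(T)\le200(c+1)+2\lceil\log\log N\rceil.$$

*Proof.* Let $a$ be the right-hand side, and let $A=2^a$ and $\varepsilon=1/A$. Take $Z$ from Lemma 4.2 with $d=c+1$. Let $X$ be the set of nodes of positive mass, so that $|X|\ge\ell/c$. We prune $X$ and bound the loss.

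Let $\Delta(u)$ be $\mu(T_u)$ minus the mass of a heaviest part of $u$, and put
$$f(u)=\min\{\Delta(u),\ \varepsilon\mu(T_u)\}.$$
Pruning a part of $u$ removes at most $\varepsilon\mu(T_u)$ nodes. It also removes at most $\Delta(u)$ nodes. This is clear for the lighter parts, and the heaviest part is pruned only when it contains fewer nodes of $X$ than the other parts together. The total loss is therefore at most $3\sum_uf(u)$.

Fix $i\ge0$ and consider the nodes with $2^i\le\mu(T_u)<2^{i+1}$. They form downward paths whose top nodes have disjoint subtrees, so there are at most $\ell/2^i$ paths. If $u'$ follows $u$ on a path, then $T_{u'}$ is the heaviest part of $u$, and $\Delta(u)=\mu(T_u)-\mu(T_{u'})$.

Let $t=2^{i+1}/A$, and group the nodes of a path by the value of $\lfloor\mu(T_u)/t\rfloor$. By Lemma 4.2 there are at most $|Z|$ groups, each consisting of consecutive nodes. In a group, the values $\Delta(u)$ of all nodes but the last telescope to at most $t$. The last node has $f(u)\le\varepsilon\mu(T_u)<t$. So each path contributes at most $2t|Z|$ to $\sum_uf(u)$, and each $i$ contributes at most $4\ell A^{-15/16}$.

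At most $\log N$ values of $i$ occur. The loss is thus at most $12\ell A^{-15/16}\log N\le\ell/(2c)$. The pruned set is $2^{-a}$-balanced and has at least $\ell/(2c)\ge N/a$ nodes. □

*Main result of the section.* We combine both directions with the bound of §5.

**Theorem 6.5.** *Every tree $T$ with $N\ge16$ nodes satisfies $U(T)=\Theta(\log\log N+\beta(T))$.*

*Proof.* Corollary 5.2 gives $\log\log N=O(U(T))$, and Lemma 6.4 then gives $\beta(T)=O(U(T))$. Conversely, apply Lemma 6.2 to a set that witnesses $\beta(T)$, with $\varepsilon=2^{-\beta(T)}$ and $\eta=\varepsilon^2/\log N$. The load is at most $2\beta(T)$, and the congestion is $O(\beta(T)+\log\log N)$. □

## 7 Consequences for Verification

This section applies the bounds on layouts to two linear-time tasks, and then to extensions of the encoding.

### 7.1 Building a Treap

**Problem 1 (Treap Construction).** *Each node of the input stores an integer key and an integer priority. Output the tree that has the same in-order sequence of data and is heap-ordered by priority, with ties broken by in-order position.*

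This is the construction of a Cartesian tree [15], which takes linear time [9].

**Theorem 7.1.** *Let $T$ range over the trees with $N\ge16$ nodes.*

1. *If a program $P$ with $v$ pointer variables, over any data theory, solves Problem 1 on the inputs of shape $T$, then $\mathit{frames}(P,T)=\Omega\big((\log\log N+\beta(T))/v\big)$.*
2. *One program $P$ with five pointer variables, over the integers with computable functions, solves Problem 1 and has $\mathit{frames}(P,T)=O(\log\log N+\beta(T))$ for all $T$.*

*Proof.* Let $G$ be any tree with $N$ nodes. Give the $i$-th node of $T$ in in-order the breadth-first rank of the $i$-th node of $G$ as its priority. The output then has shape $G$, whatever the keys are. Corollary 3.2 gives $4v\cdot\mathit{frames}(P,T)\ge U(T)$, and Theorem 6.5 gives item 1. Item 2 follows from Lemma 3.3 and Theorem 6.5. □

By (5), the optimum for fixed $v\ge5$ is $\Theta(\log\log N)$ on every tree of polylogarithmic height.

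**Corollary 7.2.** *Suppose that a precondition admits infinitely many shapes and does not constrain priorities. If $P$ solves Problem 1 under this precondition, then the procedure of [7, §8] never reports $P$ memory safe, even with an oracle for CHC satisfiability.*

*Proof.* The lower bound of Theorem 7.1 holds for any fixed keys. For every $m$ and $n$, a large enough admitted shape therefore has a terminating execution whose knitted-trees have status **O** or **M**. □

### 7.2 Rebalancing

In the next task the output shape does not depend on the data.

**Problem 2 (Rebalancing).** *Output a tree that has the same in-order sequence of data as the input and is complete, in the sense that all its levels except possibly the last are full.*

It can be solved in place and in linear time [14].

**Theorem 7.3.** *Consider the worst case over inputs with at most $N$ nodes, for large $N$. Over any data theory, a program with $v$ pointer variables for Problem 2 needs $\Omega((\log\log N)/v)$ frames on AVL inputs and $\Omega((\log N)/v)$ frames on arbitrary inputs. One program with five pointer variables, over the integers with computable functions, attains $O(\log\log N)$ and $O(\log N)$, respectively.*

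*Proof.* The upper bounds follow from Lemma 3.3, Theorem 6.5 and (5).

For the lower bounds, suppose that $T$ has a chain of subtrees $\emptyset=S_0\subset S_1\subset\dots\subset S_L=T$ with $|S_{i+1}\setminus S_i|\le2|T|/L$. The full levels of the output form a perfect tree with $\ell>|T|/4$ leaves. Consider a layout of this perfect tree in $T$, of width $c$. Apply Lemma 4.2 with $d=c+1$, $a=200d$ and $t=2\ell/A$.

The numbers $\lfloor\mu(S_i)/t\rfloor$ belong to $Z$ and rise from $0$ to $A/2$. Since $|Z|<A/2$, some step increases the mass by more than $t$. Hence $2c|T|/L>2\ell/A$, so $L<4cA$ and $c=\Omega(\log L)$. By Corollary 3.2, the program needs $\Omega((\log L)/v)$ frames.

A path with $N$ nodes has such a chain with $L=N$. For AVL trees, let $L=\lfloor h/4\rfloor$ and let $S_1$ be perfect of height $h$. For $1\le i<L$, let the root of $S_{i+1}$ have two subtrees: $S_i$, and an AVL tree of the same height $h+i-1$ with exactly $2^h-1$ nodes.

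The latter tree exists. AVL trees of height $g$ have every size from $F_{g+2}-1$ to $2^g-1$, where $F_j$ is the $j$-th Fibonacci number, and $F_{g+2}\le1.62^{g+1}\le2^h$ for $g\le5h/4-1$. The tree $S_L$ is AVL, has $L2^h-1$ nodes and has the required chain. The largest $h$ with $|S_L|\le N$ gives $L=\Theta(\log N)$. □

Every AVL tree can be colored as a red-black tree, so the bound for AVL inputs also holds for red-black inputs.

### 7.3 Extending the Encoding

*Summaries.* Faella and Parlato propose to shorten logs by summarizing internal steps [7, §12]. Lemma 3.1 and Corollary 3.2 count only the steps that move between different nodes. Our lower bounds therefore still hold if consecutive frames on the same node count as one.

*Sequential decomposition.* They also suggest verifying a procedure segment by segment [7, §10]. Suppose that Problem 1 is solved by a sequence of $r$ segments, each of which maps a tree to a tree and is encoded on its own backbone with $n$ frames. By (1), composing two layouts at most multiplies their widths. Corollary 3.2 then gives $(4vn)^r\ge U(T)$, so no fixed number of such segments suffices.

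*Larger backbones.* Finally, one could arrange the spare nodes in arbitrary trees.

**Theorem 7.4.** *Let $T$ have $N$ nodes. Replace its backbone by a rooted tree $K$ of any degree that extends $T$ and depends only on $T$. Change the encoding in any way that preserves (K1)–(K3). If a program with $v$ pointer variables solves Problem 1 on the inputs of shape $T$, and all these executions fit in $K$ with $n$ frames per node, then*
$$|K|\ge\frac{N^{1+2^{-O(vn)}}}{16vn}.$$

*Proof.* Let $K'$ be the first-child/next-sibling representation of $K$, a binary tree on the same nodes. Each proper subtree of $K'$ is a set $W$ of the kind in Lemma 3.1. So every output has an injective layout in $K'$ of width at most $4vn$. Every tree with $N$ nodes is the shape of an output, and every smaller tree extends to one with $N$ nodes. Theorem 5.1 applies with $c=4vn$. □

## 8 Related Work

The knitted-tree encoding is due to Faella and Parlato [7, 8]. Both papers note that some programs need unbounded logs. Our bounds concern all programs for a given task. The encoding descends from the bounded-treewidth view of executions [12], and is related to the single-pass list programs of Alur and Černý [2]. Lemma 3.1 is a crossing-sequence argument in the style of Hennie [10].

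The closest precedent for Theorem 5.1 is due to Hong, Mehlhorn and Rosenberg [11]. They show that embedding a complete ternary tree in a complete binary tree with expansion below 2 requires dilation $\Omega(\log\log\log N)$. An injective embedding of a binary tree with dilation $D$ has width at most $3\cdot2^D$. Theorem 5.1 thus gives the same dilation bound for every binary host with up to $N\cdot2^{(\log N)^{0.99}}$ nodes, with a guest that depends on the host.

Alecu et al. [1] show that a binary and a ternary tree on $N$ nodes need not fit together in any $N$-vertex graph of bounded treewidth. Their proof exploits the restricted sizes of sets with small boundary, as Lemma 4.2 does. It compares the two trees at a single cut and relies on their having the same vertex set. A program can allocate and abandon nodes, so one cut does not suffice here. We use independent random scales and the standard entropy-increment argument to add up losses over many cuts.

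On the constructive side, Chung, Graham and Pippenger [6] showed that $O(w)$ separator vertices split a tree with relative precision $2^{-\Omega(w)}$. Kaul and Wood [16] give a full proof and take $w=O(\log\log N)$ to build a universal graph with $O(N)$ vertices. Lemma 6.2 makes the same exchange between precision and cut size. It also keeps the cuts from accumulating along a branch, and applies to arbitrary hosts. Bergold et al. [3] construct an outerplanar graph with $O(N^{2.63})$ vertices that contains all $N$-node trees. Corollary 5.3 shows that the exponent must exceed 1 for every fixed treewidth, even for binary trees. Counting edges cannot prove this, since binary trees have universal graphs of bounded degree and linear size [4].

## 9 Conclusions and Future Works

Linear running time does not ensure that a task has an implementation within reach of the knitted-tree method. Treap construction has none on any infinite family of shapes, and rebalancing into a complete tree has none on AVL trees. With an unrestricted data theory and a fixed number $v\ge5$ of pointer variables, we determined the number of frames up to a constant factor: on each shape for the first task, and in the worst case for the second.

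*Future work.* Our matching programs rely on a very expressive data theory. Over linear arithmetic the optimum may be much larger, and we have not determined it. Theorem 7.4 leaves open backbones that depend on the execution, and §7.3 does not cover decompositions that use loop invariants. Any extension that keeps (K1)–(K3) and verifies treap construction in one piece must either use a backbone that depends on more than the input shape or accept a polynomially larger one.
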